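# Exact Worst Cases of Accelerated Gradient Methods with Admissible Momentum: Nesterov's Method, FISTA and the Limiting ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case objective gap of Nesterov's method on smooth convex functions, and of FISTA on composite convex functions. The results hold at every iteration, for every stepsize $s\le 1/L$, and for every *admissible* momentum schedule. Admissibility is one explicit recursive inequality. It covers the schedules of Nesterov, Beck–Teboulle and Chambolle–Dossal, as well as capped and restarted ones. The worst case depends on the schedule only through the distance that the method travels on a linear function. In particular, this proves formulas conjectured by Taylor, Hendrickx and Glineur. If the momentum also tends to one and the stepsize is small enough, the smooth worst case is the same for every gradient correction coefficient in $(1/2,1]$. The limiting ordinary differential equation (ODE) obeys the same formula under the continuous form of admissibility.

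## 1 Introduction

An accelerated gradient method adds two terms to gradient descent: a momentum term and a gradient correction. Since Nesterov (1983), many choices of these terms have been shown to give an $O(1/k^2)$ objective gap for convex problems (Beck & Teboulle, 2009; Chambolle & Dossal, 2015; Su et al., 2016; Attouch & Cabot, 2018; Shi et al., 2022).

Fu and Tan (2023) studied a broad class of such methods, with general momentum sequences, and gave sufficient conditions for acceleration. They asked how far these conditions are necessary, and how the behavior of the algorithms can be reconciled with that of the limiting ODEs. Upper bounds alone cannot settle such questions. Comparing two schedules, two gradient corrections, or an algorithm and its ODE requires their actual worst cases.

Performance estimation computes a worst case numerically, for one method and one horizon, by semidefinite programming (Drori & Teboulle, 2014; Taylor et al., 2017a,b). Exact formulas for all horizons have been proved mainly in two situations:

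- gradient and proximal gradient descent (Drori & Teboulle, 2014; Teboulle & Vaisbourd, 2023);
- methods designed to make a given proof tight (Kim & Fessler, 2016).

For Nesterov's method and FISTA with particular schedules, Taylor et al. (2017a,b) conjectured exact formulas from numerical evidence.

We prove a single law for a large class of schedules, which we call admissible. Let $S_k$ be the distance traveled in $k$ steps on a linear function, with unit slope and unit stepsize. Let $R=\|x_0-x^*\|$. Our contributions are the following.

- For every admissible schedule and $s\le1/L$, the worst objective gap of Nesterov's method is exactly $R^2/(4sS_k+2/L)$ (Theorem 1). Within this class we obtain a necessary and sufficient condition for acceleration. It shows that the usual momentum condition is not necessary.
- Suppose in addition that the momentum tends to one. For each gradient correction coefficient in $(1/2,1)$, the same formula holds at every iteration, provided $s\le C_0/L$ (Theorem 2). In this range the size of the correction has no effect on the worst case.
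- For every admissible schedule and $s\le 1/L$, the worst objective gap of FISTA after $k+1$ proximal steps is exactly $R^2/\{4s(1+S_k)\}$ (Theorem 3).
- For every admissible friction, the worst objective gap of the ODE is exactly $R^2/\{4S(t)+2/L\}$ (Theorem 4). Without admissibility, the discrete formula can fail by an unbounded factor (Proposition 1).

Our proofs use the inequalities between consecutive iterates and the minimizer that Drori and Teboulle (2014) introduced. Our weights reduce to theirs for gradient descent. The new work is in showing that the resulting quadratic form is nonnegative. For this we divide the iterates by the extremal trajectory, in the manner of Jacobi's substitution in Sturm–Liouville theory.

We recall, but could not verify, recent announcements of computer-assisted proofs of the smooth conjectures for Nesterov's own schedule. We claim no priority for that special case. For strongly convex functions and constant momentum, exact asymptotic rates are given by Pokutta and Stellato (2026) and Pasechnyuk-Vilensky and Takáč (2026). The latter also show that acceleration in that setting requires a limiting gradient correction of at least $1/2$.

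**Notation.** Let $\mathcal F_L$ be the set of convex functions with $L$-Lipschitz gradient, on a Euclidean space of any finite dimension, that have a minimizer $x^*$. Write $f^*=f(x^*)$. For an output $\xi$ of a method, define

$$W(\xi)=\sup\frac{f(\xi)-f^*}{\|x_0-x^*\|^2},$$

where the supremum is over $f\in\mathcal F_L$, its minimizers $x^*$, and $x_0\ne x^*$. For $\alpha\ge1$, let $\alpha^+=(1+\sqrt{1+4\alpha^2})/2$. Then

$$\alpha^+(\alpha^+-1)=\alpha^2,\qquad \tfrac12\le\alpha^+-\alpha\le\tfrac12+\tfrac1{8\alpha}.$$

## 2 Exact worst cases for smooth convex functions

### 2.1 Review of known bounds

Given momentum coefficients $\sigma_1,\sigma_2,\ldots\ge0$ and $y_0=x_0$, consider

$$y_{k+1}=x_k-\beta s\nabla f(x_k),\qquad x_{k+1}=x_k-s\nabla f(x_k)+\sigma_{k+1}(y_{k+1}-y_k).\tag{1}$$

This is the class of Fu and Tan (2023) with a constant gradient correction coefficient $\beta$. Nesterov's method has $\beta=1$, and the heavy-ball method has $\beta=0$. The usual condition on the momentum is

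$$\sigma_{k+1}=\frac{\theta_k-1}{\theta_{k+1}},\qquad\theta_{k+1}(\theta_{k+1}-1)\le\theta_k^2,\qquad\theta_k=\Omega(k).\tag{2}$$

For $\beta=1$, $\theta_0=1$ and $s\le1/L$, it gives $W(y_{k+1})\le1/(2s\theta_k^2)$. Fu and Tan proved an $O(1/k^2)$ bound for $\beta>1/2$ and small $Ls$, under (2) and a monotonicity condition.

There are two standard choices. *Nesterov's schedule* has $\theta_0=1$ and $\theta_{k+1}=\theta_k^+$. The other choice is $\sigma_{k+1}=k/(k+r+1)$ with $r\ge2$.

### 2.2 Main results

For any schedule, define

$$w_0=1,\qquad w_k=1+\sigma_kw_{k-1},\qquad S_k=w_1+\dots+w_k,\qquad S_0=0.\tag{3}$$

If $\sigma_1=0$ and the gradient is a constant vector $g$, then $x_k=x_0-sS_kg$ for every $\beta$. So $w_k$ is a speed and $S_k$ is a distance.

Define the *canonical sequence* of the schedule by letting $\alpha_k$ be the positive root of

$$\alpha_k^2=1+S_k+w_k(\alpha_k-1).\tag{4}$$

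Thus $\alpha_0=1$, $\alpha_k\ge w_k\ge1$ and $\alpha_k^2\ge k+1$.

**Definition.** A schedule is *admissible* if its canonical sequence satisfies

$$\alpha_{k+1}(\alpha_{k+1}-1)\le\alpha_k^2\qquad\text{for all }k\ge0.\tag{5}$$

This is the recursion in (2), imposed on a different sequence. The next lemma shows how to check it.

**Lemma 1.** (i) For each $k$, the inequality in (5) is equivalent to each of

$$\sigma_{k+1}\alpha_{k+1}\le\alpha_k-1\qquad\text{and}\qquad\sigma_{k+1}\le(\alpha_k-1)/\alpha_k^+ .$$

In particular, admissibility forces $\sigma_1=0$. Nesterov's schedule is admissible, with $\alpha_k=\theta_k$.

(ii) If $\sigma_1=0$ and $w_{k+1}\le w_k+1/4$ for all $k$, then the schedule is admissible.

By (i), the past of a schedule determines a ceiling for the next coefficient. Any value between zero and that ceiling is allowed. No monotonicity, limit or limiting ODE is required.

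**Theorem 1.** Let the schedule be admissible, $\beta=1$ and $0<s\le1/L$. Then for every $k\ge1$,

$$W(x_k)=\frac1{4sS_k+2/L},\qquad W(y_k)=\frac1{4s(1+S_{k-1})+2/L}.\tag{6}$$

Both values are attained by Huber functions of one variable.

For Nesterov's schedule, (4) gives $\alpha_k^2(1+S_k)=\alpha_{k-1}^2(1+S_{k-1})+\alpha_k^3$. Hence

$$1+S_k=\theta_k^{-2}\sum_{j=0}^k\theta_j^3 .$$

For $\sigma_{k+1}=k/(k+r+1)$ and $k\ge1$,

$$w_k=\frac{k+r+1}{r+2},\qquad S_k=\frac{k(k+2r+3)}{2(r+2)}.$$

Lemma 1(ii) therefore applies when $r\ge2$. For $r=2$ and $s=1/L$, we obtain the values conjectured by Taylor et al. (2017b):

$$W(x_k)=\frac{2L}{k^2+7k+4},\qquad W(y_k)=\frac{2L}{k^2+5k+6}.$$

Lemma 1(ii) also covers these schedules when they are capped at a constant or restarted at prescribed times.

We next vary the gradient correction.

**Theorem 2.** Let the schedule be admissible with $\sigma_k\to1$, and let $1/2<\beta<1$. There is $C_0>0$, depending only on $\beta$ and the schedule, such that for $0<s\le C_0/L$ and every $k\ge1$,

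$$W(x_k)=\frac1{4sS_k+2/L}.$$

The right side does not involve $\beta$. Lemma 4 below shows that $\alpha_k^2/2\le1+S_k\le\alpha_k^2$, which gives the following.

**Corollary 1.** Under the assumptions of Theorem 1 or Theorem 2, with $s$ and $L$ fixed, $W(x_k)=\Theta(\alpha_k^{-2})$. In particular, $W(x_k)=O(1/k^2)$ if and only if $\alpha_k=\Omega(k)$.

For example, set $\sigma_k=0$ when $k$ is a power of two, and use the ceiling of Lemma 1(i) at all other steps. A zero reduces $\alpha_k$ by a factor of at most $\sqrt2$. Every other step increases it by at least $1/2$. So $\alpha_k=\Omega(k)$, and the method with $\beta=1$ accelerates. This schedule has no representation (2), because $\sigma_{k+1}=0$ would force $\theta_k=1$.

## 3 Exact worst cases for composite convex functions

### 3.1 Review of FISTA

Let $F=f+\varphi$ have a minimizer $x^*$. Here $f$ is convex with $L$-Lipschitz gradient, and $\varphi$ is closed, proper and convex. FISTA with a general schedule is

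$$y_{k+1}=\operatorname{prox}_{s\varphi}\big(x_k-s\nabla f(x_k)\big),\qquad x_{k+1}=y_{k+1}+\sigma_{k+1}(y_{k+1}-y_k),\tag{7}$$

with $y_0=x_0$. Beck and Teboulle (2009) used Nesterov's schedule and proved $F(y_{k+1})-F(x^*)\le R^2/(2s\theta_k^2)$.

### 3.2 Main result

**Theorem 3.** Let the schedule be admissible and $0<s\le1/L$. Then for every $k\ge0$, the iterates of (7) satisfy

$$F(y_{k+1})-F(x^*)\le\frac{\|x_0-x^*\|^2}{4s(1+S_k)}.$$

For each $k$, equality holds in one dimension, with $f=0$ and $\varphi$ a multiple of $|x|$.

Take $s=1/L$. The exact worst case of the original FISTA at $y_{k+1}$ is then

$$\frac{LR^2\theta_k^2}{4\sum_{j\le k}\theta_j^3}.$$

For $\sigma_{k+1}=k/(k+3)$, the exact worst case at $y_k$ is $2LR^2/(k^2+5k+2)$, as conjectured by Taylor et al. (2017b).

## 4 ODE connection and comparison

Let $a\ge0$ be continuous on $(0,\infty)$. Consider

$$\ddot X_t+a(t)\dot X_t+\nabla f(X_t)=0,\qquad X_0=x_0,\quad\dot X_0=0.\tag{8}$$

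The friction may be singular at zero, so (8) is understood as $\dot X_t=-\int_0^te^{-\int_v^ta}\nabla f(X_v)\,dv$. The counterparts of (3) and (4) are

$$w(t)=\int_0^te^{-\int_v^ta}\,dv,\qquad S(t)=\int_0^tw,\qquad\alpha^2=S+w\alpha,\quad\alpha>0 .$$

Since $\dot w=1-aw$, differentiation gives

$$(2\alpha-w)(\dot\alpha-\tfrac12)=w(\tfrac32-a\alpha).$$

We call the friction *admissible* if $\dot\alpha\le1/2$ on $(0,\infty)$. Equivalently, $a\alpha\ge3/2$.

**Theorem 4.** If the friction is admissible, then $W(X_T)=1/\{4S(T)+2/L\}$ for all $T>0$.

The friction $(r+1)/t$ is admissible for $r\ge2$. The best constant in $f(X_t)-f^*\le CR^2/t^2$ is then $C=(r+2)/2$. Su et al. (2016) obtained $C=r^2/2$.

Equation (8) does not contain $\beta$, and this is commonly regarded as a shortcoming of the model. Theorems 1, 2 and 4 show that, under their assumptions, the omission loses no information about the worst objective gap. The algorithm and the ODE have the same worst-case formula, evaluated at their respective distances $sS_k$ and $S(t)$.

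Some restriction on the momentum is needed.

**Proposition 1.** Let $\beta=1$ and $s=1/L$.

(i) If $\sigma_{k+1}=k/(k+r+1)$ with $0<r<2$, then $k^2W(x_k)\to\infty$. Hence, for $r>0$, formula (6) holds for all $k$ if and only if $r\ge2$.

(ii) If $\sigma_k=\sigma\in(0,1)$ for all $k\ge1$, then $\liminf_k kW(x_k)\ge L\sigma^2/\{4(1-\sigma)\}$.

Compare (ii) with the capped schedule $\sigma_{k+1}=\min\{\sigma,k/(k+3)\}$. For that schedule, Theorem 1 gives $kW(x_k)\to L(1-\sigma)/4$. So changing finitely many early coefficients improves the asymptotic worst case by a factor of at least $\sigma^2/(1-\sigma)^2$. For $\sigma=0.9$, this factor is $81$.

## 5 Outlines of the analyses

The discrete results follow from four steps. The proofs are in the Supplement.

Multiplying the objective by $s$, we may assume $s=1$, so that $L$ now stands for $Ls$. We also take $x^*=0$ and the minimum value to be zero. Fix an admissible schedule and a horizon $N$. Write $S=S_N$ and $\bar\beta=1-\beta$, with $1/2<\beta\le1$. Define

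$$\tau_N=1,\qquad\tau_k=1+\sigma_{k+1}\tau_{k+1},\qquad U_k=\sum_{j=k+1}^N\tau_j .$$

Then $\tau_0=1$, and induction on $k$ gives

$$\sum_{j=1}^k\tau_j=S_k+w_k(\tau_k-1),\qquad S=S_k+w_k(\tau_k-1)+U_k.\tag{9}$$

**Step 1. Reducing to a quadratic form.** Let $N\ge1$. For arbitrary vectors $g=(g_0,\ldots,g_N)$, let $\hat x_k$ be generated by (1) from the starting point $0$, with $g_k$ in place of the gradients. Then

$$\hat x_N=-\sum_{j=0}^Nc_jg_j,\qquad c_j=\beta\tau_j+\bar\beta\tau_{j+1}\ \ (j<N),\qquad c_N=0.$$

Put $C_k=c_0+\dots+c_k$ and $p_k=C_k/(2S-S_k)$, so that $0=p_{-1}<p_0<\dots<p_N=1$. Define

$$\mathcal A(g)=\sum_{k=1}^Np_{k-1}\|g_k-g_{k-1}\|^2+\sum_{k=0}^N(p_k-p_{k-1})\|g_k\|^2,$$

$$\mathcal B(g)=\frac{\mathcal A(g)}{2L}-\sum_{k=0}^N\langle g_k,\,p_k\hat x_k-p_{k-1}\hat x_{k-1}\rangle .$$

**Lemma 2.** If $\mathcal B(g)\ge0$ for all $g$, then $W(x_N)=1/(4S+2/L)$.

**Step 2. Dividing by the extremal trajectory.** Choose $P_0>0$ and $Y_0>S$. Set

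$$P_k=P_0+\sum_{j=1}^k\tau_j,\qquad Y_k=Y_0-S_k,\qquad\rho=P_0+Y_0 .$$

For arbitrary vectors $z_0,\ldots,z_N$, put $\eta_k=z_k/Y_k$. For $1\le k\le N$, put

$$v_k=z_{k-1}-z_k,\qquad G_k=v_k-\sigma_kv_{k-1},\qquad\delta_k=\eta_{k-1}-\eta_k .$$

Terms multiplied by $\sigma_1=0$ are omitted throughout.

**Lemma 3.** With $e_k=\sigma_kP_kY_{k-2}$, we have

$$G_k-\eta_k=(Y_k+1)\delta_k-\sigma_kY_{k-2}\delta_{k-1},\tag{10}$$

$$\sum_{k=1}^N\langle G_k,P_k\eta_k-P_{k-1}\eta_{k-1}\rangle=\frac{Y_0-P_0}2\|\eta_0\|^2+\frac{P_N-Y_N}2\|\eta_N\|^2-\mathcal Q,\tag{11}$$

where

$$\mathcal Q=\sum_{k=1}^N\Big(\frac\rho2+P_{k-1}Y_k\Big)\|\delta_k\|^2-\sum_{k=2}^Ne_k\langle\delta_k,\delta_{k-1}\rangle .$$

The original form couples all pairs of gradients. The new form $\mathcal Q$ is tridiagonal.

**Step 3. Controlling the past and the future.** The $k$th row of $\mathcal Q$ depends on the past through $(S_k,w_k)$, and on the future through $(\tau_k,U_k)$. The single number $\alpha_k$ controls both.

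**Lemma 4.** For $1\le k\le N$:

(a) $(1+\sigma_k\alpha_k)^2\le\alpha_k^2-\alpha_k$;

(b) $2w_k\le\alpha_k+2/5$, and consequently $\alpha_k^2/2\le1+S_k\le\alpha_k^2$;

(c) $\tau_k<\alpha_k$ and $2U_k(\alpha_k-\tau_k)\ge\alpha_k\tau_k(\tau_k-1)$.

**Step 4. Verifying positivity and completing the analysis.**

**Lemma 5.** If $P_0=1$ and $Y_0\ge2S$, then

$$\mathcal Q\ge\sum_{k=1}^N\frac{P_k}{2(Y_k+1)}\|G_k-\eta_k\|^2 .$$

Theorem 1 needs only the last square on the right. Theorem 3 uses all of them, because they are exactly the cost of evaluating $f$ and $\varphi$ at different points. Theorem 2 requires one more summation by parts.

## 6 Conclusion

For admissible momentum, the distance traveled on a linear function determines the exact worst case of Nesterov's method, FISTA and the limiting ODE. When the momentum tends to one and the stepsize is small enough, changing the gradient correction within $(1/2,1]$ leaves the smooth worst case unchanged.

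Several questions are not settled here. We proved that admissibility is sufficient for the formulas, but proved sharpness only within the family $k/(k+r+1)$. The constant $C_0$ in Theorem 2 is not explicit. The ranges $\beta\le1/2$ and $\beta>1$, and finite-horizon worst cases under strong convexity, are not treated.

# Supplementary Material

## I Technical details in Section 2

### I.1 Proof of Lemma 1

(i) By (3) and (4),

$$\alpha_{k+1}^2-\alpha_{k+1}=\alpha_k^2+w_k(1+\sigma_{k+1}\alpha_{k+1}-\alpha_k).\tag{S1}$$

This gives the first equivalence. The root $\alpha_{k+1}$ is strictly increasing in $\sigma_{k+1}$. By (S1), it equals $\alpha_k^+$ when $\sigma_{k+1}=(\alpha_k-1)/\alpha_k^+$. This gives the second equivalence and, by induction, the claim about Nesterov's schedule.

(ii) The increasing function $\chi(w)=2w^2+w/2$ satisfies $\chi(w)-\chi(w-1/4)=w$. Induction from $w_1=1$ gives $1+S_k\ge\chi(w_k)-1/2$ for $k\ge1$.

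At $x=2w_k-2/5$, we have

$$x^2-w_k(x-1)=2w_k^2-\tfrac15w_k+\tfrac4{25}\le\chi(w_k)-\tfrac12 .$$

Hence $\alpha_k\ge2w_k-2/5$, and so

$$1-\sigma_{k+1}\ge\frac3{4w_k}\ge\frac3{2\alpha_k+4/5}.$$

Put $d=\alpha_k^+-\alpha_k$. By (i), it suffices that the last fraction be at least $(1+d)/(\alpha_k+d)$. This is the inequality $d(2\alpha_k-11/5)\le\alpha_k-4/5$, which follows from $d\le1/2+1/(8\alpha_k)$. ∎

### I.2 Proofs of Lemmas 2–5 in Section 5

**Proof of Lemma 2.** Every $f\in\mathcal F_L$ satisfies

$$f(x)-f(x')\le\langle\nabla f(x),x-x'\rangle-\frac1{2L}\|\nabla f(x)-\nabla f(x')\|^2 .$$

Take $x=x_k$. Give weight $p_{k-1}$ to $x'=x_{k-1}$ and weight $p_k-p_{k-1}$ to $x'=0$. Summing over $k$, with $g_k=\nabla f(x_k)$, gives

$$f(x_N)\le\sum_{k=0}^N\langle g_k,p_kx_k-p_{k-1}x_{k-1}\rangle-\frac{\mathcal A(g)}{2L}.\tag{S2}$$

This holds for any points, and for any nondecreasing weights with $p_{-1}=0$ and $p_N=1$. For the iterates, the right side equals $\langle\bar g,x_0\rangle-\mathcal B(g)$, where $\bar g=\sum_k(p_k-p_{k-1})g_k$.

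Write $g_k=\bar g+\tilde g_k$, so that $\sum_k(p_k-p_{k-1})\tilde g_k=0$. The cross terms between $\bar g$ and $\tilde g$ vanish in $\mathcal A$. In $\mathcal B$ they add up to

$$\sum_k(c_k+p_kS_k-p_{k-1}S_{k-1})\langle\tilde g_k,\bar g\rangle .$$

This also vanishes, because $C_k+p_kS_k=2Sp_k$. Therefore

$$\mathcal B(g)=\mathcal B(\tilde g)+\Big(S+\frac1{2L}\Big)\|\bar g\|^2 .$$

Dropping $\mathcal B(\tilde g)\ge0$ and maximizing over $\bar g$ gives the upper bound.

For the lower bound, take $x_0=1$ and $c=1/(2S+1/L)$. Consider the Huber function

$$f(x)=\tfrac L2x^2\ \ \text{for }|x|\le c/L,\qquad f(x)=c|x|-\tfrac{c^2}{2L}\ \ \text{otherwise}.\tag{S3}$$

Then $x_k=1-cS_k\ge c/L$ for $k\le N$, and $f(x_N)=1/(4S+2/L)$. ∎

**Proof of Lemma 3.** We have $v_k=w_k\eta_{k-1}+Y_k\delta_k=w_k\eta_k+Y_{k-1}\delta_k$. Hence

$$G_k=\eta_{k-1}+Y_k\delta_k-\sigma_kY_{k-2}\delta_{k-1},\tag{S4}$$

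which is (10).

Put $\pi_0=z_0$ and $\pi_k=z_k-(\tau_k-1)v_k$. Then $\pi_{k-1}-\pi_k=\tau_kG_k$ and $\pi_N=z_N$. Also $P_k\eta_k-P_{k-1}\eta_{k-1}=\tau_k\eta_{k-1}-P_k\delta_k$. Summation by parts turns the left side of (11) into

$$Y_0\|\eta_0\|^2-Y_N\|\eta_N\|^2-\sum_{k=1}^N\langle\pi_k+P_kG_k,\delta_k\rangle .$$

By (9), $\rho=Y_k+P_k-w_k(\tau_k-1)$ for every $k$. Therefore

$$\pi_k+P_kG_k=\rho\,\eta_{k-1}+P_{k-1}Y_k\delta_k-e_k\delta_{k-1}.$$

To finish, use $2\langle\eta_{k-1},\delta_k\rangle=\|\eta_{k-1}\|^2-\|\eta_k\|^2+\|\delta_k\|^2$ and $\rho=Y_N+P_N$. ∎

**Proof of Lemma 4.** Put $\zeta=1+\sigma_k\alpha_k$. By Lemma 1, $1\le\zeta\le\alpha_{k-1}$. By (4), $\alpha_k\ge(1+\sqrt5)/2$ for $k\ge1$.

(a) By (S1),

$$\alpha_k^2-\alpha_k-\zeta^2=(\alpha_{k-1}-\zeta)(\alpha_{k-1}+\zeta-w_{k-1})\ge0 .$$

(b) Write $\alpha=\alpha_{k-1}$ and $w=w_{k-1}$. By (S1) and induction,

$$\alpha_k(2w_k-\alpha_k)=\alpha_k-\alpha^2+w(\zeta+\alpha-2)\le\alpha_k-\alpha^2+(\alpha+\tfrac25)(\alpha-1).$$

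For $k=1$ no induction hypothesis is needed, since $\zeta=\alpha=1$. The right side equals $\alpha_k-\frac35\alpha-\frac25$. This is at most $\frac25\alpha_k$, because $\alpha_k\le\alpha^+\le\alpha+\frac23$. The bounds on $1+S_k$ now follow from (4).

(c) The claim holds for $k=N$. Assume it for some $k\ge2$, and drop the subscript $k$. Then $\tau_{k-1}=1+\sigma\tau\le\zeta\le\alpha_{k-1}$. The resulting inequality $\tau_{k-1}\le\alpha_{k-1}$ is strict, whether $\sigma>0$ or $\sigma=0$. Moreover,

$$2U_{k-1}\Big(1-\frac{\tau_{k-1}}{\alpha_{k-1}}\Big)\ge2(U+\tau)\frac{\sigma(\alpha-\tau)}\zeta\ge\frac{\sigma\tau}\zeta\{\alpha(\tau-1)+2(\alpha-\tau)\}.$$

Since $\tau_{k-1}(\tau_{k-1}-1)=\sigma\tau(1+\sigma\tau)$, it remains to show

$$\alpha(\tau-1)+2(\alpha-\tau)\ge\zeta(1+\sigma\tau).$$

Both sides are affine in $\tau\in[1,\alpha]$. At $\tau=\alpha$, the inequality is (a). At $\tau=1$, part (a) gives $\zeta\le\alpha-\frac12$ and $\sigma\le1-\frac3{2\alpha}$. Hence $\zeta(1+\sigma)\le2\alpha-\frac52+\frac3{4\alpha}\le2(\alpha-1)$. ∎

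For the remaining proofs, fix $1\le k<N$ and abbreviate

$$\alpha=\alpha_k,\quad w=w_k,\quad\tau=\tau_k,\quad m=\alpha-1,\quad n=\tau-1,\quad u=\alpha-\tau\in(0,m].$$

By (4) and Lemma 4(b),

$$P:=1+S_k+wn=\alpha^2-wu\in[\alpha^2/2,\ \alpha^2].$$

If $Y_0\ge2S$, then (9) gives $Y_k+1\ge P+wn+2U_k$. Using $U_k\ge1$ and Lemma 4(c), we obtain

$$Y_k\ge P,\qquad u(Y_k+1)\ge uP+uwn+\alpha\tau n=mP+(2w-\alpha)un.\tag{S5}$$

**Proof of Lemma 5.** By (10), the difference of the two sides is $\frac12\sum_kD_k\|\delta_k\|^2$, where $D_N=(P_N-1)Y_N\ge0$. For $k<N$ we have $P_k=P$. With $y=Y_k$ and $\sigma=\sigma_{k+1}$,

$$\begin{aligned}D_k&=\rho+2P_{k-1}y-P(y+1)-\frac{\sigma^2P_{k+1}Y_{k-1}^2}{Y_{k+1}+1}\\&=(P-2n-1)y-wn-\frac{\sigma(\sigma P+n)(y+w)^2}{y-\sigma w}.\end{aligned}$$

We show that $D_k\ge0$. With the other quantities fixed, the last expression is decreasing in $\sigma\in[0,1]$. By Lemma 1, it suffices to treat $\sigma=m/b$, where $b=\alpha^+$. For this value, $\sigma^2\alpha^2+\sigma m=m^2$. Hence

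$$E:=P-2n-1=m^2+(2-w)u,\qquad E':=\sigma(\sigma P+n)=m^2-\sigma(1+\sigma w)u .$$

Thus $E-E'=\lambda u$, where $\lambda=2+\sigma-(1-\sigma^2)w$. Lemma 4(b) gives $2w\le b$. Together with $b^2-m^2=b+2m+1$, this yields

$$2\sigma w\le m,\qquad\lambda\ge\frac32-\frac1{2b}\ge1.\tag{S6}$$

Expanding,

$$(y-\sigma w)D_k=\lambda uy^2-w(n+\sigma E+2E')y-\sigma^2w^2P .$$

Since $y\ge P$, it suffices to prove

$$\lambda uy\ge w\Gamma(u),\qquad\Gamma(u)=m-u+\sigma E+2E'+\sigma^2w .$$

By (S5) and $(2w-\alpha)u^2\le mu/2$,

$$uy\ge\ell(u):=m(\alpha^2-wu)-u+(2w-\alpha-\tfrac12)mu .$$

Both $\ell$ and $\Gamma$ are affine in $u$. So we only need to check $\lambda\ell\ge w\Gamma$ at $u=m$ and at $u=0$.

*At $u=m$.* Here $\ell(m)=m^2(w+\frac12)$. The identity $(1-\sigma^2)m^2=\sigma m+(2m+1)\sigma^2$ gives $\Gamma(m)=\lambda m^2+2\sigma^2w$. The inequality becomes $\lambda m^2\ge4\sigma^2w^2$, which follows from (S6).

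*At $u=0$.* By (S6) and $\alpha^2=b(b-1)$,

$$\lambda\ell(0)\ge\frac{mb}2\Big(3b-4+\frac1b\Big).$$

By (S6), $2w\le b$ and $m\le b-\frac32$,

$$w\Gamma(0)\le\frac{mb}2\Big(1+2m+\frac{m(m+1/2)}b\Big)\le\frac{mb}2\Big(3b-\frac92+\frac3{2b}\Big).$$

The first bound dominates the second because $b\ge1$. ∎

### I.3 Proof of Theorem 1

We first derive an identity for all $\beta\in(1/2,1]$. Given $g$, put $z_k=\hat x_k-\beta g_k$ and $\gamma_k=g_k-g_{k-1}$. By (1), $G_k=\beta g_k+\bar\beta g_{k-1}$.

Take $P_0=\beta$ and $Y_0=2S$. Then $C_k=\beta P_k+\bar\beta P_{k+1}$ for $k<N$. Also $C_N=Y_N=S$ and $P_N=S+\beta$. Since

$$2\sum_{k=0}^N\langle g_k,p_kg_k-p_{k-1}g_{k-1}\rangle=\mathcal A+\|g_N\|^2,$$

we have

$$\mathcal B=\frac12\Big(\frac1L-\beta\Big)\mathcal A-\frac\beta2\|g_N\|^2-S\langle g_N,\eta_N\rangle+\sum_{k=1}^NC_{k-1}\langle\gamma_k,\eta_{k-1}\rangle .$$

On the other hand, summation by parts shows that the left side of (11) equals

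$$(S+\beta)\langle g_N,\eta_N\rangle-\beta\langle g_0,\eta_0\rangle-\sum_{k=1}^N\langle\gamma_k,\,C_{k-1}\eta_{k-1}-\bar\beta P_k\delta_k\rangle .$$

Combine these two expressions with (11) and $\beta g_0=-2S\eta_0$. The result is

$$\mathcal B=\frac12\Big(\frac1L-\beta\Big)\mathcal A+\Big(S+\frac\beta2\Big)\|\eta_0\|^2+\mathcal Q-\frac\beta2\|g_N-\eta_N\|^2+\bar\beta\sum_{k=1}^NP_k\langle\gamma_k,\delta_k\rangle.\tag{S7}$$

Now let $\beta=1$ and $L\le1$. Then $G_N=g_N$ and $P_N=Y_N+1$. Lemma 5 gives $\mathcal B\ge0$, and Lemma 2 gives the formula for $W(x_N)$.

Replacing $\sigma_j$ by zero for all $j\ge N$ preserves admissibility. After this replacement, $x_N=y_N$ and $S_N=1+S_{N-1}$. This gives the formula for $W(y_N)$. ∎

### I.4 Proof of Theorem 2

We show that (S7) is nonnegative once $1/L$ exceeds a constant independent of $N$. Constants $c,C>0$ may depend on $\beta$ and the schedule, but not on $N$, $g$ or the dimension.

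By Lemma 4, $P_k\asymp\alpha_k^2$ and $p_{k-1}\asymp P_k/Y_k$. Since $\alpha_k\to\infty$, the ratios $w_k/S_k$ and $\tau_k/P_k$ tend to zero as $k\to\infty$, uniformly in $N\ge k$.

*Decomposition.* Put $\psi_0=0$ and $\psi_k=P_k\delta_k$. Since $G_{k+1}-G_k=\gamma_k+\beta(\gamma_{k+1}-\gamma_k)$,

$$\sum_{k=1}^N\langle\gamma_k,\psi_k\rangle=\sum_{k=1}^{N-1}\langle G_{k+1}-G_k,\psi_k\rangle+\mathcal R,$$

where

$$\mathcal R=\bar\beta\langle\gamma_N,\psi_N\rangle+\beta\sum_{k=1}^N\langle\gamma_k,\psi_k-\psi_{k-1}\rangle .$$

Hence

$$\mathcal B\ge\frac12\Big(\frac1L-\beta\Big)\mathcal A+\mathcal T+\bar\beta\mathcal R+\bar\beta e_N\langle\delta_N-\delta_{N-1},\delta_N\rangle-\frac\beta2\|g_N-\eta_N\|^2,\tag{S8}$$

where

$$\mathcal T=\mathcal Q+\bar\beta\sum_{k=1}^{N-1}\langle G_{k+1}-G_k,\psi_k\rangle-\bar\beta e_N\langle\delta_N-\delta_{N-1},\delta_N\rangle .$$

By (S4),

$$G_{k+1}-G_k=Y_{k+1}\delta_{k+1}-(1+Y_k+\sigma_{k+1}Y_{k-1})\delta_k+\sigma_kY_{k-2}\delta_{k-1}.$$

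So $\mathcal T$ is tridiagonal, and we can write it as

$$2\mathcal T=\sum_{k=2}^N\kappa_k\|\delta_k-\delta_{k-1}\|^2+\sum_{k=1}^N\Delta_k\|\delta_k\|^2,\qquad\kappa_k=\beta e_k-\bar\beta P_{k-1}Y_k .$$

Because $\sigma_k\to1$, we have $\kappa_k/(P_kY_k)\to2\beta-1>0$. For the same reason,

$$\Delta_N=\rho+2P_{N-1}Y_N-2\bar\beta e_N-\kappa_N\sim S^2\qquad\text{as }N\to\infty .$$

*The interior coefficients.* Let $2\le k<N$ and $Y=Y_{k-1}$. Collecting terms gives

$$\begin{aligned}\frac{\Delta_k}{P_kY}={}&\beta(1-\sigma_k)+(1+\bar\beta)(1-\sigma_{k+1})-\frac{3\tau-2+\bar\beta}{P_k}\\&-\frac1Y\Big\{3w-2+\bar\beta(3+w_{k+1}-w)-(1+\bar\beta)\frac{w\tau}{P_k}\Big\}.\end{aligned}$$

Lemma 4(a) and Lemma 1(i) give, respectively,

$$1-\sigma_k\ge\frac3{2\alpha}+\frac1{8\alpha^2},\qquad1-\sigma_{k+1}\ge\frac3{2\alpha}-\frac5{8\alpha^2}-O(\alpha^{-3}).$$

Put $\omega=w/\alpha$, $\nu=2w-\alpha\le2/5$ and $q=wu/P\in[0,1]$. Then $\alpha^2/P=1+q$ and $P_k=P-\bar\beta$. Also $w_{k+1}-w\le1-\frac32\omega+O(1/\alpha)$. Using $1/\alpha-\tau/P=(1-\omega)u/P$, we obtain

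$$\frac{\alpha^2\Delta_k}{P_kY}\ge(2-\bar\beta)(1+q)-\frac12-\frac{3\bar\beta}4+\frac{\alpha^2}YB-O(1/\alpha),\tag{S9}$$

where

$$B=3\Big\{\frac{(1-\omega)uY}P-w\Big\}+2-\bar\beta\Big(4-\frac32\omega\Big)+(1+\bar\beta)\frac{w\tau}P .$$

In (S9), the coefficient of $\alpha^2/Y$ is at most $2-3w+3w/\alpha$, which is negative for large $\alpha$. So the bound increases with $Y$. We may therefore replace $Y$ by its positive lower bound from (S5),

$$Y_*=mP/u+w-1+\nu n .$$

The expression in braces in $B$ then becomes

$$-(1-\omega)\Big(1-q+\frac uP\Big)-\nu\Big(1-\frac{(1-\omega)un}P\Big).$$

Here $u/P\le2/\alpha$. The last parenthesis lies in $[1/2,1]$, since $un\le\alpha^2/4$. We distinguish two cases.

- If $\nu\le-3$, then $B\ge0$ for large $\alpha$. So the right side of (S9) is at least $\frac58-o(1)$.
- If $-3<\nu\le2/5$, then, up to $o(1)$, we have $\omega=\frac12$, $\alpha^2/Y_*=2q$ and $w\tau/P=(1-q)/2$. So $B\ge q-\frac15-\bar\beta(\frac{11}4+\frac q2)-o(1)$.

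In the second case the right side of (S9) is, up to $o(1)$, at least

$$\frac32+\frac85q+2q^2-\bar\beta\Big(\frac74+\frac{13}2q+q^2\Big)\ge\frac58-\frac{33}{20}q+\frac32q^2>\frac16 .$$

Thus there is $K$, independent of $N$, such that $\Delta_k\ge P_kY_k/(7\alpha_k^2)$ for $K\le k<N$.

*The initial indices.* Fix $k$. The vector $Y_k\delta_k=v_k-w_k\eta_{k-1}$ is a combination of $g_0,\ldots,g_k$ whose coefficients are bounded uniformly in $N$. Also $Y_k\ge Y_0/2$, and $p_j-p_{j-1}\ge1/Y_0$ for all $j$. Therefore $P_kY_k\|\delta_k\|^2$ is at most a constant, depending on $k$, times $\mathcal A$.

Together with the coefficient bounds above, this gives, for large $N$,

$$\mathcal T\ge c\,\mathcal N-C\mathcal A,\tag{S10}$$

where

$$\mathcal N=\sum_{k=2}^NP_kY_k\|\delta_k-\delta_{k-1}\|^2+\sum_{k=1}^NY_k\|\delta_k\|^2+S^2\|\delta_N\|^2 .$$

*The remainder terms.* For $k\ge2$,

$$\|\psi_k-\psi_{k-1}\|\le\alpha_k\|\delta_k\|+P_k\|\delta_k-\delta_{k-1}\|.$$

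The Cauchy–Schwarz inequality with weights $p_{k-1}$ therefore gives $|\mathcal R|\le C\sqrt{\mathcal N\mathcal A}$.

For the two terminal terms in (S8), fix an integer $M$ and let $N\to\infty$. For $N-M\le k\le N$, we have $P_k\sim Y_k\sim S$ and $S\|\delta_k\|\le C_M\sqrt{\mathcal N}$. By (10), for $N-M<k\le N$,

$$G_k-\eta_k=S(\delta_k-\delta_{k-1})+o(1)\sqrt{\mathcal N}.$$

For at least one such $k$, we have $S\|\delta_k-\delta_{k-1}\|\le\sqrt{2\mathcal N/M}$. For every such $k$,

$$\|G_k-g_N\|\le C_M\sqrt{\mathcal A},\qquad\|\eta_k-\eta_N\|=o(1)\sqrt{\mathcal N}.$$

Consequently,

$$\|g_N-\eta_N\|+S\|\delta_N-\delta_{N-1}\|\le\{CM^{-1/2}+o(1)\}\sqrt{\mathcal N}+C_M\sqrt{\mathcal A}.$$

Choose $M$ large, and then $N_0$ large. For $N\ge N_0$, the last three terms of (S8) are then at most $\frac c2\mathcal N+C\mathcal A$ in total absolute value. By (S10), $\mathcal B\ge0$ for all such $N$ once $1/L$ exceeds a constant.

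For each of the finitely many $N<N_0$, the form $\mathcal A$ is positive definite. So $\mathcal B\ge0$ for large $1/L$ in those cases too. Lemma 2 completes the proof. ∎

## II Technical details in Section 3

**Proof of Theorem 3.** Let $s=1$, $L\le1$ and $x^*=0$. Moving a linear term between $f$ and $\varphi$ does not change the iterates. We may therefore assume

$$\nabla f(0)=0,\qquad0\in\partial\varphi(0),\qquad f(0)=\varphi(0)=0.$$

Fix $N\ge0$. For $0\le k\le N$, put $z_k=y_{k+1}$ and $G_k=x_k-z_k$. For $k\ge1$ this agrees with Step 2. We have $G_k=g_k+\xi_k$, where $g_k=\nabla f(x_k)$ and $\xi_k\in\partial\varphi(z_k)$.

Take $P_0=1$ and $Y_0=2S+1$. Then $P_N=Y_N$ and $\rho=Y_0+1=2S+2$. Put $d_0=\eta_0$ and $d_k=P_k\eta_k-P_{k-1}\eta_{k-1}$.

Apply the argument for (S2) to $\varphi$, using only the subgradient inequality. With the points $z_k$ and the weights $P_k/Y_k$, it gives

$$\varphi(z_N)\le\sum_{k=0}^N\langle\xi_k,d_k\rangle .$$

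Next apply (S2) to $f$ at the $N+2$ points $x_0,\ldots,x_N,z_N$, and write $g_{N+1}=\nabla f(z_N)$. Use the nondecreasing weights $p_k'=P_k/(Y_k+1)$ for $k\le N$, and $p'_{N+1}=1$. We have

$$p'_kx_k=P_k\eta_k+p'_k(G_k-\eta_k),\qquad z_N=P_N\eta_N.$$

Therefore

$$\begin{aligned}f(z_N)&\le\sum_{k=0}^N\langle g_k,d_k\rangle-\sum_{k=0}^Np'_k\Big\{\langle g_{k+1}-g_k,G_k-\eta_k\rangle+\frac12\|g_{k+1}-g_k\|^2\Big\}\\&\le\sum_{k=0}^N\langle g_k,d_k\rangle+\frac12\sum_{k=0}^Np'_k\|G_k-\eta_k\|^2 .\end{aligned}$$

Add the two bounds. By (11) and Lemma 5, the squares with $k\ge1$ are absorbed by $\mathcal Q$. This leaves

$$F(z_N)\le\langle G_0,\eta_0\rangle+\frac{\|G_0-\eta_0\|^2}{2\rho}+\frac{\rho-2}2\|\eta_0\|^2=\frac{\|Y_0\eta_0+G_0\|^2}{2\rho}=\frac{\|x_0\|^2}{4(1+S)} .$$

For equality, take $f=0$, $x_0=1$ and $\varphi(x)=c|x|$ with $c=1/(2+2S)$. Then $z_k=1-c(1+S_k)>0$ for $k\le N$, and $F(z_N)=c/2$. ∎

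## III Technical details in Section 4

### III.1 Proof of Theorem 4

We first show that $2w\le\alpha$, which is equivalent to $S\ge2w^2$. The function $S-2w^2$ tends to zero as $t\downarrow0$. Wherever it is negative, we have $2w>\alpha$ and hence $aw>3/4$. Its derivative $w(4aw-3)$ is then positive. So it never becomes negative.

On $(0,T]$, define

$$\tau(t)=\int_t^Te^{-\int_t^va}\,dv,\qquad U=\int_t^T\tau,\qquad P=S+w\tau,\qquad Y=2S(T)-S .$$

Then $\dot\tau=a\tau-1$, $\dot P=\tau$ and $Y=P+w\tau+2U$.

Put $H=2U(1-\tau/\alpha)-\tau^2$. Admissibility gives

$$\dot H=-2\tau^2\Big(a-\frac1\alpha\Big)+\frac{2U}\alpha\Big\{1-\tau\Big(a-\frac{\dot\alpha}\alpha\Big)\Big\}\le\frac H\alpha .$$

Since $H(T)=0$, we get $H\ge0$ on $(0,T]$. Hence $u=\alpha-\tau\ge0$ and $uY\ge\alpha P+(2w-\alpha)u\tau$. Using $P\ge\alpha^2/2$ and $u\tau\le\alpha^2/4$, we obtain

$$\begin{aligned}PY-\alpha(\tau Y+wP)&=(\alpha-w)uY-\alpha wP\\&\ge(\alpha-2w)\{\alpha P-(\alpha-w)u\tau\}\ge0.\end{aligned}\tag{S11}$$

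Let $X$ solve (8) with an arbitrary continuous force $g$ in place of $\nabla f(X)$. Put $\eta=X/Y$ and

$$V=\langle X+\tau\dot X,\eta\rangle-S(T)\|\eta\|^2+\tfrac12PY\|\dot\eta\|^2 .$$

We have $(X+\tau\dot X)'=-\tau g$ and $g=\eta+(2w-aY)\dot\eta-Y\ddot\eta$. Therefore

$$\dot V+\langle g,(P\eta)'\rangle=-\Big\{aPY-\frac32(\tau Y+wP)\Big\}\|\dot\eta\|^2\le0,$$

by (S11) and $a\alpha\ge3/2$. Moreover, $V(0+)=\|x_0\|^2/\{4S(T)\}$ and $V(T)\ge0$. The weight $p=P/Y$ increases from $0$ to $1$, and we conclude that

$$\int_0^T\langle g,(pX)'\rangle\le\frac{\|x_0\|^2}{4S(T)}.$$

Put $\bar g=\int_0^T\dot p\,g$. Apply the last inequality to the translate of $X$ that starts at $2S(T)\bar g$. For $X$ itself, this gives

$$\int_0^T\langle g,(pX)'\rangle\le\langle\bar g,x_0\rangle-S(T)\|\bar g\|^2 .$$

Now take $g=\nabla f(X)$, with $x^*=0$ and $f^*=0$. Then $f(X)\le\langle g,X\rangle-\|g\|^2/(2L)$. Integrating $(pf(X))'$ and applying Jensen's inequality gives

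$$f(X_T)\le\langle\bar g,x_0\rangle-\Big\{S(T)+\frac1{2L}\Big\}\|\bar g\|^2\le\frac{\|x_0\|^2}{4S(T)+2/L}.$$

The function (S3), with $S(T)$ in place of $S$, gives equality. ∎

### III.2 Proof of Proposition 1

For $\beta=1$, we can write

$$x_k=x_0-s\sum_{j<k}h_{kj}\nabla f(x_j),\qquad h_{kj}=\sum_{i=j}^k\ \prod_{l=j+1}^i\sigma_l .$$

(i) We use the example $|x|$ of Apidopoulos et al. (2018). By scaling, $sW(x_k)$ does not depend on $L$ when $s=1/L$. Suppose that $sk^2W(x_k)\le M$ along a subsequence.

Fix a smooth convex $f$ and $T>0$, and let $s=T^2/k^2$. Uniformly in $j<i\le k$,

$$\sqrt s\,h_{ij}-K(i\sqrt s,j\sqrt s)\to0,\qquad K(t,v)=\int_v^t(v/v')^{r+1}dv' .$$

Gronwall's inequality gives $x_k\to X_T$, where $X$ solves (8) with $a=(r+1)/t$. Since $f\in\mathcal F_{1/s}$ for large $k$, we obtain $f(X_T)-f^*\le MR^2/T^2$ for all $T$.

Apply this to Huber functions of unit slope, with $x_0=1$. Their solutions satisfy $|\dot X|\le t/(r+2)$ and $|\ddot X|\le2$. As these functions tend to $|x|$, a subsequence of the solutions converges locally in $C^1$. The limit satisfies

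$$|X|\le M/t^2,\qquad X\ddot X+aX\dot X=-|X|\quad\text{a.e.}$$

Its energy $E=|X|+\dot X^2/2$ satisfies $E(t)=1-\int_0^ta\dot X^2$. In particular $\dot E\ge-2aE$, so $E$ stays positive.

Taylor's formula over an interval of length $1/t$ gives $|\dot X|=O(1/t)$. Hence $E=O(t^{-2})$. On the other hand, $\tilde E=E+\frac23aX\dot X$ satisfies $\tilde E=E\{1+O(t^{-2})\}$, and

$$\tilde E'=-\tfrac23aE+\tfrac23(\dot a-a^2)X\dot X=\{-\tfrac23a+O(t^{-3})\}\tilde E .$$

Therefore $E\asymp t^{-2(r+1)/3}$. This contradicts $E=O(t^{-2})$, because $r<2$.

(ii) Let $s=L=x_0=1$. Put

$$H_j=\sum_{i=1}^j\sigma^i,\qquad S'_j=\sum_{i=1}^{j-1}h_{ji},\qquad c=\frac{H_k}{2S'_k+1}.$$

Let $f(x)=x^2/2$ for $x\ge-c$, and $f(x)=-cx-c^2/2$ for $x<-c$.

As $k\to\infty$, we have $c\to0$. Also $cS'_j\le H_k/2$ for $j\le k$, and $H_j$ increases to $\sigma/(1-\sigma)$. So for large $k$, $H_j\ge c(S'_j+1)$ for all $1\le j\le k$.

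By induction, $x_j=-H_j+cS'_j\le-c$ for $1\le j\le k$. Hence $f(x_k)=H_k^2/(4S'_k+2)$. The claim follows from $S'_k\sim k/(1-\sigma)$. ∎
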